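# Sharp lower bounds for alternating selection strategies in partition-based global optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Liuzzi, Lucidi and Piccialli proposed partition-based algorithms that alternate between two rankings of the current boxes, using the optimal value or an estimate of it in place of the Lipschitz constant. We determine how efficient alternation can be when the optimal value is unknown. We consider trisection of the unit cube of $\mathbb R^n$ with centroid sampling, and $q$ rankings, each a fixed monotone function of the value and the diagonal of a box. Whatever rule switches between the rankings, for arbitrarily small $\delta$ there is a convex function on which order $\delta^{-n\beta_q}$ evaluations are needed to get within $\delta$ of the minimum point, where $\beta_q(1+\beta_q)^{q-1}=1$. For $n\ge2$ the function is a quadratic with condition number 3. The bound is attained, and $\beta_2=(\sqrt5-1)/2$. We then consider $L$-Lipschitz functions with values in $[0,1]$, where $L\ge1$, and put $\kappa=L/\epsilon$ for an accuracy $\epsilon$. Relative to the largest number of near-optimal cubes of one size, the best worst-case number of evaluations has order $(\kappa/\log\kappa)^{n/q}$, the lower bound holding for arbitrarily large $\kappa$. This lower bound extends to deterministic algorithms that revise their rankings finitely many times on each function. If the optimal value is known, one ranking reduces the factor to $O(\log\kappa)$.

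**Keywords** Global optimization · Partition-based algorithm · Selection strategy · Lower complexity bound

## 1 Introduction

We study the problem

$$\min_{x\in\mathcal D}f(x),\qquad \mathcal D=[0,1]^n, \tag{1}$$

where $f$ is accessible only through its values and is Lipschitz continuous with an unknown constant $L$ in the Euclidean norm. The optimal value is denoted by $f^*$.

A partition-based algorithm covers $\mathcal D$ with boxes, gives each box a score, called its characteristic, and refines the boxes with the best score [5,12,14]. Liuzzi, Lucidi and Piccialli [10] proposed to alternate between two scores. One is of the form $v-\tilde Ld$, where $v$ is the function value associated with the box, $d$ is its diagonal and $\tilde L$ is an arbitrary positive constant. The other favours the largest boxes. When $f^*$ is known and $f$ is continuously differentiable, they prove that a suitable switching test makes the refinement concentrate on global minimum points. When $f^*$ is unknown, their Algorithm PBE drives the test by an estimate of $f^*$, and they prove everywhere dense convergence. They suggest further work on the scores and on updating $\tilde L$.

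The estimate in PBE is subtracted from the scores of all boxes. It therefore decides when a ranking is used, but does not change the ranking. This leads to the question studied here: how much can be gained from better rankings, more rankings, or a better switching test?

We answer it for the trisection scheme of DIRECT [8] and for $q$ characteristics that are monotone functions of $v$ and $d$. Let $\epsilon$ be the required accuracy, let $\kappa=L/\epsilon$, and let $W$ be the largest number of near-optimal cubes of one size, as defined in (4). If $L$ or $f^*$ is known, one characteristic needs $O(W\log\kappa)$ evaluations. Otherwise the situation is as follows.

- With no information on $f$, the best guarantee for $q$ fixed characteristics has order $W\kappa^{n\beta_q}$, where $\beta_q(1+\beta_q)^{q-1}=1$ (Propositions 5 and 6, Corollary 2).
- If $0\le f\le1$ and $L\ge1$, the best guarantee has order $W(\kappa/\log\kappa)^{n/q}$ (Propositions 8 and 9). The lower bound also holds for deterministic algorithms that learn their characteristics from the data, provided that they revise them finitely many times on each function.

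The upper bounds hold for every $\kappa\ge2$ and are attained by cyclic switching. The lower bounds hold for arbitrarily large $\kappa$. For fixed characteristics they apply even to a switching rule that knows $f$ completely. They do not cover rules that use unboundedly many rankings in a run, such as DIRECT itself and the DIRECT-based implementation of PBE tested in [10].

The closest complexity results are upper bounds for optimistic partitioning. Munos [11] analysed one ranking under known smoothness. He also showed, as did Bartlett, Gabillon and Valko [2], that ranking every level of the partition separately gives a complexity polylogarithmic in $\kappa$ when $W$ is bounded. Our upper bounds borrow two ideas from this literature: grouping consecutive levels [9], and running several guesses of the smoothness in parallel [4]. Alternation between several priority queues is also used in planning [13]. The lower bounds in [1,6,16] concern the certification of a solution when $L$ is known, and the necessity of dense sampling without global information is studied in [15]. We know of no earlier lower bound in terms of the number of rankings.

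Section 2 defines the algorithms and proves the basic estimates. Section 3 contains the lower bounds and the matching algorithms. Section 4 draws the consequences for PBE.

## 2 Partition-based algorithms with several characteristics

### 2.1 The partition technique

A triadic interval of level $h$ is an interval $[i3^{-h},(i+1)3^{-h}]\subseteq[0,1]$ with $i$ an integer. A *box of level* $h$ is a product of $n$ triadic intervals of level $h$ or $h+1$, at least one of which has level $h$. It is a *cube* if all of them have level $h$.

For a box $B$ we write $x_B$ for its centroid, $d_B$ for its diagonal and $v_B=f(x_B)$ for its value. Put $d_h=\sqrt n\,3^{-h}$. For $0<d\le\sqrt n$, let $h(d)$ be the integer $h$ with $d_{h+1}<d\le d_h$, so that $B$ has level $h(d_B)$.

To *split* a box of level $h$, we trisect one of its sides of length $3^{-h}$, and then possibly trisect further sides of length $3^{-h}$ in the pieces. Any rule may make these choices, and the rule of DIRECT is one example. A split gives at most $3^n$ pieces. Each is a cube of level $h+1$ or a box of level $h$ with fewer long sides.

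We start from $\{\mathcal D\}$ and evaluate $f$ at all centroids. The middle piece of a trisection inherits the centroid. Hence the trial points are exactly the centroids of the members of the current partition.

Triadic intervals are either nested or have disjoint interiors. Consequently, a box of level at least $h$ lies in exactly one cube of level $h$. A box of level less than $h$ is a union of cubes of level $h$ and shares its centroid with one of them. Moreover, a cube of level $h$ contains at most $4^n$ boxes of level $h$.

If $z$ is the centroid of a cube $G_{\ell_0}$ of level $\ell_0$, then for $\ell\ge\ell_0$ we denote by $G_\ell$ the cube of level $\ell$ with centroid $z$.

**Proposition 1**

(i) *Until a cube $Q$ is itself split, it is contained in a member of the current partition, and no trial point other than $x_Q$ lies in its interior.*

(ii) *Suppose that a partition has a member properly contained in $G_{\ell_0}$, and let $\ell\ge\ell_0$. Then every member that meets the interior of $G_\ell$ has its centroid in $G_\ell$.*

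*Proof* Point (i). Let $Q$ have level $h$. A member that properly contains $Q$ has level less than $h$. When it is split, its pieces are unions of cubes of level $h$, so one of them contains $Q$. This proves the first assertion by induction. The centroid of the member containing $Q$ is the centroid of a cube of level $h$, and the centroids of the other members lie outside $Q$.

Point (ii). Let $B$ be such a member. If its level is at least $\ell$, then $B\subseteq G_\ell$. Otherwise $B\supseteq G_\ell$. In that case its level is at least $\ell_0$, since $B$ cannot contain $G_{\ell_0}$. Each side of $B$ is then a side of some $G_r$ with $\ell_0\le r\le\ell$, and so $x_B=z$. □

### 2.2 The selection rule

A *characteristic* is a real function $\Phi(v,d)$ with the following property.

**Property 1** *The function $\Phi$ is nondecreasing in $v$ and nonincreasing in $d$. Moreover, $\Phi(v,d)<\Phi(v',d')$ whenever $v<v'$ and $d>d'$.*

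Thus a box that is both better and larger than another is preferred to it. No continuity is required. We write $\Phi(B)=\Phi(v_B,d_B)$.

**Alternating algorithm (AA)**

**Data:** Characteristics $\Phi_1,\dots,\Phi_q$.

**Step 0:** Set $\mathcal P_0=\{\mathcal D\}$ and $k=0$.

**Step 1:** Select a nonempty set of members of $\mathcal P_k$, each of which minimizes at least one of $\Phi_1,\dots,\Phi_q$ over $\mathcal P_k$.

**Step 2:** Split the selected members to obtain $\mathcal P_{k+1}$. Increase $k$ by one and return to Step 1.

A *run* is any sequence of partitions allowed by these steps. A statement about all runs therefore covers every switching test and every way of breaking ties. The *cyclic* version of AA uses the characteristics in turn and splits one box per iteration.

Consider PBE when its first branch selects boxes of least score and its second branch selects largest boxes. It is then an instance of AA with

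$$\Phi_1(v,d)=v-\tilde Ld,\qquad \Phi_2(v,d)=-d. \tag{2}$$

Our lower bounds rest on one notion. For $w<w'$, we say that $\Phi$ has a *barrier at level $r$ on $[w,w']$* if

$$\Phi(w',d_r)\le\Phi(w,d_{r+1}). \tag{3}$$

The next proposition shows that a characteristic needs a barrier in order to leave a region of low values early. It also shows that the same barrier is expensive when the characteristic is used at deeper levels.

**Proposition 2** *Let $\mathcal P$ be a partition with $N$ members. Let $Q\in\mathcal P$ be a cube of level $h$ that is properly contained in $G_{\ell_0}$ and minimizes $\Phi$ over $\mathcal P$. Let $\ell\ge\ell_0$.*

(i) *Suppose that $f\le u<v_Q$ on $G_\ell$ and that $N\le3^{n(h+T-\ell)}$ for an integer $T\ge1$. Then, for every subdivision $v_Q=w_0>w_1>\dots>w_T=u$, there is $t\in\{0,\dots,T-1\}$ such that $\Phi$ has a barrier at level $h+t$ on $[w_{t+1},w_t]$.*

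(ii) *Suppose that $\Phi$ has a barrier at a level $r<h$ on $[w,w']$, that $v_Q\ge w$, and that $f<w'$ on $G_\ell$. Then $N\ge3^{n(r-\ell)}$.*

*Proof* By the arithmetic–geometric mean inequality, every box satisfies $d_B\ge\sqrt n\,\mathrm{vol}(B)^{1/n}$.

Point (i). Some member $B$ meeting the interior of $G_\ell$ has volume at least $3^{-n\ell}/N\ge3^{-n(h+T)}$. Hence $d_B\ge d_{h+T}$, and $v_B\le u$ by Proposition 1(ii). It follows that

$$\Phi(w_T,d_{h+T})\ge\Phi(B)\ge\Phi(Q)=\Phi(w_0,d_h).$$

The sequence $\Phi(w_t,d_{h+t})$, $t=0,\dots,T$, is therefore not strictly decreasing, which is the assertion.

Point (ii). Every member $B$ meeting the interior of $G_\ell$ has $v_B<w'$. If $d_B>d_r$, then Property 1 and (3) give

$$\Phi(B)<\Phi(w',d_r)\le\Phi(w,d_{r+1})\le\Phi(Q),$$

a contradiction. So all these members have volume at most $3^{-nr}$, and together they cover $G_\ell$. □

### 2.3 Counting evaluations

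Let $f$ be $L$-Lipschitz, let $\epsilon>0$, and assume $\kappa=L/\epsilon\ge2$. We denote by $N(\epsilon)$ the size of the first partition of a run that has a member with $v_B\le f^*+\epsilon$. It is infinite if there is no such partition.

Let $H$ be the least integer with $Ld_H\le\epsilon$, so that $\kappa\le3^H<3\sqrt n\,\kappa$. Define

$$E_h=\{x\in\mathcal D:f(x)\le f^*+Ld_h\},\qquad W=\max_{0\le h\le H}\#\{\text{cubes of level $h$ that meet }E_h\}. \tag{4}$$

This is a near-optimality count of the kind used in [1,11]. We have $W\ge1$, and $W$ is bounded independently of $\epsilon$ if $f$ grows linearly away from a unique minimum point.

**Proposition 3**

(i) *For $0\le h\le H$ and $r\ge0$, at most $4^nW\,3^{n\max\{r-h,0\}}$ boxes of level $r$ have value at most $f^*+Ld_h$.*

(ii) *For $0\le r\le H$ and $K\ge1$, at most $4^nW(3K)^n$ boxes of level $r$ have value at most $f^*+KLd_r$.*

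*Proof* Point (i). The cube of level $r$ containing such a box meets $E_h$. If $r\le h$, it also meets $E_r$, so there are at most $W$ such cubes. If $r>h$, it lies in one of at most $W$ cubes of level $h$.

Point (ii). Put $t=\lceil\log_3K\rceil$. If $t\le r$, apply (i) with $h=r-t$. Otherwise there are at most $4^n3^{nr}\le4^n(3K)^n$ boxes of level $r$ in all. □

The following consequence is our benchmark and is not new. The first characteristic is analysed in [11], and the second is of the target-value type surveyed in [7].

**Corollary 1** *Let $q=1$, with $\Phi=v-Ld$ or with $\Phi=(v-f^*)/d$, the latter defined for $v\ge f^*$. Then every run satisfies $N(\epsilon)\le1+12^nWH$.*

*Proof* A member containing a global minimum point satisfies $v_B-f^*\le Ld_B$. In both cases, so does every selected box. Until the accuracy is reached, this forces $Ld_B>\epsilon$, so the selected boxes have level less than $H$. By Proposition 3 there are at most $4^nWH$ of them, and each split adds fewer than $3^n$ members. □

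**Proposition 4** *Let $x^*$ be a global minimum point. Suppose that, for every $h<H$ and every box $B^*$ of level $h$ containing $x^*$, there is $j$ such that at most $M_h$ boxes $B$ satisfy $\Phi_j(B)\le\Phi_j(B^*)$. Then the cyclic version of AA satisfies*

$$N(\epsilon)\le1+3^nnq\sum_{h<H}M_h.$$

*Proof* Follow a nested sequence of members containing $x^*$. It has at most $n$ distinct boxes of each level. While such a box $B^*$ of level $h$ is a member, each use of the corresponding $\Phi_j$ splits a different one of the $M_h$ boxes. Hence $B^*$ is split within $qM_h$ iterations. The accuracy is reached at the latest when the sequence arrives at level $H$. □

## 3 Alternating selection without the optimal value

### 3.1 No information on the objective function

Let $\beta_q\in(0,1]$ be the positive root of

$$\beta(1+\beta)^{q-1}=1.$$

Put $\psi(y)=\|y\|^2+(y_1-y_2)^2$ if $n\ge2$, and $\psi(y)=y^2+2\max\{y,0\}^2$ if $n=1$. In both cases $\|y\|^2\le\psi(y)\le3\|y\|^2$, and $\sqrt\psi$ is convex and $\sqrt3$-Lipschitz. For $\gamma\ge1$ we consider the convex functions

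$$f(x)=c+\mu\,\psi(x-x^*)^{\gamma/2},\qquad c\in\mathbb R,\quad\mu>0,\quad x^*\in\mathcal D. \tag{5}$$

For $\gamma=2$ and $n\ge2$, these are quadratics whose Hessian has condition number 3.

**Proposition 5** *There is a constant $C=C(n)$ with the following property. Let $\Phi_1,\dots,\Phi_q$ be characteristics, let $\gamma\ge1$, and let $J$ be an interval of positive length. For arbitrarily small $\delta>0$ there is a function (5), with values in $J$, on which every run of AA makes more than $\delta^{-n\beta_q}/C$ evaluations before it produces a trial point within distance $\delta$ of $x^*$.*

*Proof* Write $\beta=\beta_q$. Let $z$ be the centre of $\mathcal D$, let $\ell_0=0$, and let $e_1$ be the first coordinate vector. Put $\xi=(3/5,2/5,0,\dots,0)$ if $n\ge2$, and $\xi=3/5$ if $n=1$. Then

$$\psi(-\xi)<\psi(e_1-\xi).$$

Indeed, the two sides are $14/25$ and $24/25$ if $n\ge2$, and $9/25$ and $12/25$ if $n=1$. Fix an integer $s=s(n)\ge1$ such that $\psi(y-\xi)<\psi(e_1-\xi)$ whenever $\|y\|_\infty\le3^{-s}/2$.

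For $h\ge1$, let $Q$ be the cube of level $h$ with centroid $z+3^{-h}e_1$, and take $x^*=z+3^{-h}\xi$ in (5). By homogeneity,

$$\max_{G_{h+s}}f<v_Q. \tag{6}$$

The point $x^*$ is at distance at least $3^{-h}/10$ from $x_Q$ and from the complement of the interior of $Q$. Let $\delta=3^{-h}/20$. By Proposition 1(i), no trial point is within $\delta$ of $x^*$ until $Q$ is selected.

We now construct up to $q+1$ such functions. Start with $J_0=J$ and with any $h_0$ such that $\beta h_0\ge s+2$. Given $J_i$ and $h_i$, let $f_i$ and $Q_i$ be as above with $h=h_i$, choosing $c$ and $\mu$ so that $f_i(\mathcal D)$ lies in the interior of $J_i$. Put

$$m_i=\lfloor\beta h_i\rfloor-s-1.$$

Suppose that some run on $f_i$ selects $Q_i$, as a minimizer of $\Phi_{j_i}$, from a partition with at most $3^{nm_i}$ members. By (6), Proposition 2(i) applies with $\ell=h_i+s$ and $T=m_i+s$. It gives a barrier of $\Phi_{j_i}$ at a level $r_i$ on an interval $J_{i+1}\subseteq J_i$, with $h_i\le r_i<h_i+m_i+s$. Set $h_{i+1}=r_i+1$. Then

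$$h_i<h_{i+1}\le(1+\beta)h_i.$$

Assume that the supposition holds for all $i=0,\dots,q$. Then $j_i=j_{i'}$ for some $i<i'$. All values of $f_{i'}$ lie in the interior of $J_{i+1}$, and $r_i<h_{i'}$. Proposition 2(ii) with $\ell=0$ therefore gives

$$m_{i'}\ge r_i\ge h_1-1.$$

On the other hand,

$$m_{i'}\le\beta h_{i'}-2\le\beta(1+\beta)^{q-1}h_1-2=h_1-2.$$

This is a contradiction.

Hence, for some $i$, no run on $f_i$ selects $Q_i$ from a partition with at most $3^{nm_i}$ members. Since $m_i\ge\beta h_i-s-2$, the assertion follows with $\delta=3^{-h_i}/20$ and $C=(20\cdot3^{s+2})^n$. Finally, $h_i\ge h_0$, and $h_0$ is arbitrarily large. □

Because $J$ is arbitrary, the bound holds even if the characteristics are designed with knowledge of $f^*$ up to any fixed positive tolerance. With $f^*$ known exactly, the single characteristic $(v-f^*)^{1/\gamma}/d$ needs only $O(\log(1/\delta))$ evaluations on (5). This follows from Corollary 1 applied to $(f-f^*)^{1/\gamma}$.

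**Corollary 2** *For any $q$ characteristics there are $L$-Lipschitz functions and accuracies $\epsilon$, with $\kappa$ arbitrarily large, such that every run satisfies $N(\epsilon)\ge W\kappa^{n\beta_q}/C$, where $C=C(n)$.*

*Proof* In Proposition 5 take $\gamma=1$, $L=\sqrt3\mu$ and $\epsilon=\mu\delta$. Then $\kappa=\sqrt3/\delta$, and $f(x)-f^*\ge\mu\|x-x^*\|$. So every point with $f(x)\le f^*+\epsilon$ is within $\delta$ of $x^*$. Also, $E_h$ lies in a ball of radius $\sqrt3d_h$, whence $W\le(2\sqrt{3n}+2)^n$. □

To attain the bound, we place barriers at geometrically spaced levels and assign them to the characteristics in turn. Put $\rho=1+\beta_q$ and, for $j=1,\dots,q$, define

$$\chi_j(r)=\#\{i\ge0:\ i\equiv j \ (\mathrm{mod}\ q),\ \rho^i\le r\},\qquad \Phi_j(v,d)=\chi_j(h(d))+\frac1\pi\arctan v. \tag{7}$$

Each $\Phi_j$ satisfies Property 1. It orders the boxes first by blocks of levels and then by value.

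**Proposition 6** *For every $L$-Lipschitz function and every $\epsilon\le L/2$, the cyclic version of AA with the characteristics (7) satisfies*

$$N(\epsilon)\le C\,W\kappa^{n\beta_q},\qquad C=C(n,q).$$

*Proof* Write $\beta=\beta_q$. Let $B^*$ be a box of level $h<H$ containing a global minimum point. If $h=0$, take $j=q$. Only boxes of level 0 can then satisfy $\Phi_j(B)\le\Phi_j(B^*)$, so we may take $M_0=4^n$.

If $h\ge1$, choose $m$ with $\rho^{m-1}\le h<\rho^m$, and choose $j\equiv m\pmod q$. Let $B$ have level $r$ and satisfy $\Phi_j(B)\le\Phi_j(B^*)$. There are two possibilities.

- If $\chi_j(r)<\chi_j(h)$, then $r<\rho^{m-q}\le\rho^{1-q}h=\beta h$.
- If $\chi_j(r)=\chi_j(h)$, then $r<\rho^m\le h+\beta h$ and $v_B\le v_{B^*}\le f^*+Ld_h$.

By Proposition 3(i), the number of such boxes is at most

$$4^n\sum_{0\le r<\beta h}3^{nr}+4^nW\Big(h+\sum_{0\le t<\beta h}3^{nt}\Big)\le C\,W3^{n\beta h}.$$

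Proposition 4 and $3^H<3\sqrt n\,\kappa$ complete the proof. □

The rankings (7) depend only on comparisons between function values. A run on a function (5) is therefore also a run on $\sqrt{\psi(x-x^*)}$, and it gets within $\delta$ of $x^*$ after $O(\delta^{-n\beta_q})$ evaluations. Thus Proposition 5 is sharp for every $\gamma$.

### 3.2 A known range for the objective function

The functions in Proposition 5 may have a very small amplitude $\mu$. We now fix the scale by requiring $0\le f\le1$ and $L\ge1$. This lowers the exponent from $\beta_q$ to $1/q$, but no further.

We first show that, on a cone of fixed slope, some cube near the vertex is selected late.

**Proposition 7** *Let $\Phi_1,\dots,\Phi_q$ be characteristics, let $G_{\ell_0}$ be a cube with centroid $z$, and let $\Lambda>0$ and $c_0\in\mathbb R$. There is $C=C(n,q,\ell_0)$ such that, for arbitrarily large $h$, one can find an integer $a$ with $\ell_0<a\le h$ and a number $c\in[c_0,c_0+\Lambda3^{-\ell_0-1}]$ having the following property.*

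*Let the objective function equal $c+\Lambda\|x-z\|_\infty$ on $G_{\ell_0}$, and let $Q$ be the cube of level $h$ with centroid $z+3^{-a}e_1$. Then every partition in which $Q$ is a member minimizing one of the characteristics has more than*

$$\frac1C\,3^{n(h-a)}\Big(\frac{3^h}{h}\Big)^{n/q}$$

*members.*

*Proof* Note that $Q$ is properly contained in $G_{\ell_0}$. Choose $C_q\ge0$ such that $2\log_3(t+2)\le t/q+C_q$ for all $t\ge0$. Put $a_0=\ell_0+1$ and fix an integer $K\ge a_0+5+C_q$.

We construct triples $(c_i,a_i,h_i)$ with $h_i$ increasing, and use the notation

$$T_i=\Big\lfloor\frac{h_i-\log_3h_0}{q}\Big\rfloor-K,\qquad m_i=h_i-a_i+T_i,\qquad \lambda_i=\Lambda3^{-a_i}.$$

Take any $h_0$ so large that $T_0\ge1$. Then $h_0\ge a_0$, and $T_i\ge1$ for all $i$. Let $Q_i$ be the cube associated with $(a_i,h_i)$.

*The inductive step.* Suppose that, for an objective function as in the statement with $c=c_i$, the cube $Q_i$ minimizes $\Phi_{j_i}$ in a partition with at most $3^{nm_i}$ members. Its value is $c_i+\lambda_i$, while the objective function is at most $c_i+\lambda_i/2$ on $G_{a_i}$.

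Apply Proposition 2(i) with $\ell=a_i$, $T=T_i$, and a subdivision of $[c_i+\lambda_i/2,\,c_i+\lambda_i]$ satisfying

$$w_t-w_{t+1}\ge\frac{\lambda_i}4\Big(\frac1{T_i}+\frac1{(t+1)(t+2)}\Big),\qquad 0\le t<T_i.$$

Such a subdivision exists because the right-hand sides sum to less than $\lambda_i/2$. We obtain a barrier of $\Phi_{j_i}$ at a level $h_i+t_i$, with $0\le t_i<T_i$, on the interval $J_i=[w_{t_i+1},w_{t_i}]$.

Let $\sigma_i$ be the least integer with $\Lambda3^{-\sigma_i}<|J_i|$. Then $\sigma_i>a_i$, and minimality gives $3^{\sigma_i-a_i}\le12\min\{T_i,(t_i+2)^2\}$. Since $T_0\le h_0$, we have

$$\sigma_0-a_0\le3+\log_3h_0,\qquad \sigma_i-a_i\le3+C_q+t_i/q. \tag{8}$$

Define

$$c_{i+1}=\min J_i,\qquad h_{i+1}=h_i+t_i+1,\qquad a_{i+1}=\sigma_i+T_{i+1}+2.$$

These definitions give

$$m_{i+1}=h_i+t_i-\sigma_i-1\le m_i,\qquad \lambda_{i+1}<|J_i|/9, \tag{9}$$

and hence

$$[c_{i+1},c_{i+1}+\lambda_{i+1}]\subseteq J_i\subseteq[c_i,c_i+\lambda_i]. \tag{10}$$

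*The triples are admissible.* By (10), every $c_i$ is in the required interval, and clearly $a_i>\ell_0$. It remains to check that $a_i\le h_i$ for $1\le i\le q$. By (8),

$$a_i\le a_0+i(5+C_q)+\log_3h_0+\frac1q\sum_{l=1}^{i-1}t_l+\sum_{l=1}^iT_l.$$

Since $h_l\le h_i-t_l$ for $1\le l<i$, and since $i\le q$,

$$\sum_{l=1}^iT_l\le h_i-\log_3h_0-\frac1q\sum_{l=1}^{i-1}t_l-iK.$$

Combining the two inequalities gives $a_i\le h_i+a_0+i(5+C_q-K)\le h_i$.

*The construction must stop.* Assume that the supposition in the inductive step holds for all $i=0,\dots,q$. Then $j_i=j_{i'}$ for some $i<i'$. By (9) and (10),

$$c_{i+1}\le c_{i'}\le c_{i+1}+|J_i|/9.$$

So the value of $Q_{i'}$ is at least $\min J_i$. On $G_{\sigma_i}$, the objective function of stage $i'$ is at most

$$c_{i+1}+|J_i|/9+|J_i|/2<\max J_i.$$

Also $h_i+t_i<h_{i'}$. Proposition 2(ii) with $\ell=\sigma_i$ now yields

$$m_{i'}\ge h_i+t_i-\sigma_i=m_{i+1}+1,$$

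which contradicts (9).

The supposition therefore fails for some $i$. Since $T_i\ge(h_i-\log_3h_i)/q-K-1$, the triple $(c_i,a_i,h_i)$ has the required property with $C=3^{n(K+1)}$. □

We can now allow the characteristics to be learned. An *updating algorithm* is a deterministic version of AA that may replace its $q$ characteristics before any iteration. All its decisions depend only on the function values observed so far. We call it *stable* if it makes finitely many replacements on each Lipschitz function from $\mathcal D$ to $[0,1]$. No uniform bound on their number is required. An example is (2), with a deterministic switching test and with $\tilde L$ doubled whenever an observed slope exceeds it.

**Proposition 8** *Consider either*

(i) *any $q$ fixed characteristics, or*

(ii) *any stable updating algorithm with $q$ characteristics.*

*There is a constant $C$, and there are $L$-Lipschitz functions $f:\mathcal D\to[0,1]$ and accuracies $\epsilon$, with $L\ge1$ and $\kappa$ arbitrarily large, such that*

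$$N(\epsilon)\ge\frac WC\Big(\frac\kappa{\log\kappa}\Big)^{n/q}.$$

*In case (i) this holds for every run, and $C=C(n,q)$. In case (ii), $C$ may depend on the algorithm.*

*Proof* We first find $z$, $\ell_0\ge1$, $\Lambda\in[1,2)$, $\eta\in(0,1]$, $c_0$, and a family of functions $g_c:\mathcal D\to(1/4,1]$ indexed by $c\in[c_0,c_0+\Lambda3^{-\ell_0-1}]$. Each $g_c$ will be $\Lambda$-Lipschitz in the maximum norm and will satisfy

$$g_c(x)=c+\Lambda\|x-z\|_\infty\ \text{ on }G_{\ell_0},\qquad g_c(x)\ge c+\eta\|x-z\|_\infty\ \text{ on }\mathcal D. \tag{11}$$

Point (i). Let $z$ be the centre of $\mathcal D$. Take $\ell_0=\Lambda=\eta=1$, $c_0=1/3$ and $g_c(x)=c+\|x-z\|_\infty$.

Point (ii). We use a locking-sequence argument, as in inductive inference [3]. Let $\mathcal G$ be the set of functions $\mathcal D\to(1/4,1]$ whose Lipschitz constant in the maximum norm is less than 2. We claim that there are $\bar g\in\mathcal G$ and a finite initial part $\pi$ of its run with the following property: on every function of $\mathcal G$ that agrees with $\bar g$ at the trial points of $\pi$, the algorithm makes no replacement after $\pi$.

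If the claim were false, we could construct functions $g^{(m)}\in\mathcal G$ and initial parts $\pi_m$ of their runs such that $\pi_{m+1}$ extends $\pi_m$ and contains a further replacement. By the Arzelà–Ascoli theorem, a subsequence of the $g^{(m)}$ converges to a Lipschitz function with values in $[0,1]$. The run on this function extends every $\pi_m$, contradicting stability. This proves the claim.

Let $\bar g$ attain its minimum $\bar c$ at $\bar z$, and choose $\Lambda\in[1,2)$ larger than its Lipschitz constant. Choose a centroid $z\ne\bar z$ of a cube, so close to $\bar z$ that

$$\bar g(y)<\bar c+\Lambda\|y-z\|_\infty$$

for all trial points $y$ of $\pi$. Choose $\eta\in(0,1]$ so small that $c_0=\bar c-2\eta$ exceeds $1/4$ and these inequalities remain true with $c_0$ in place of $\bar c$. Finally, take $\ell_0\ge1$ so large that $z$ is the centroid of a cube of level $\ell_0$ and $\Lambda3^{-\ell_0}\le\eta$. Put

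$$g_c(x)=\min\{\bar g(x),\ c+\Lambda\|x-z\|_\infty\}.$$

Since $c\le\bar c-\eta$, conditions (11) hold. Each $g_c$ belongs to $\mathcal G$ and agrees with $\bar g$ at the trial points of $\pi$. After $\pi$, all the runs on these functions therefore use the same $q$ characteristics.

*Hiding the minimum.* In both cases, apply Proposition 7 to these characteristics and obtain $h$, $a$, $c$ and $Q$. In case (ii), take $h$ larger than all the levels occurring in $\pi$. Put

$$\lambda=3^{-a},\qquad L=16\cdot3^{h-a},\qquad x^*=x_Q+\tfrac14\,3^{-h}e_1,$$

and define

$$f(x)=\min\{g_c(x),\ c-\lambda+L\|x-x^*\|_\infty\}. \tag{12}$$

This function is $L$-Lipschitz. It has values in $[0,1]$ because $\lambda\le1/9$, and $f^*=c-\lambda$.

If $\varrho=\|x-x^*\|_\infty\ge3^{-h}/4$, then $\lambda\le4\cdot3^{h-a}\varrho$, and so

$$g_c(x)\le c+2\big(\lambda+3^{-h}/4+\varrho\big)\le c+2\lambda+4\varrho\le c-\lambda+L\varrho.$$

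Thus $f$ differs from $g_c$ only at interior points of $Q$ other than $x_Q$. By Proposition 1(i), until $Q$ is split, a run on $f$ sees only values of $g_c$, and these are at least $c$. Take $\epsilon=\lambda/2$, so that $\kappa=32\cdot3^h$. The accuracy cannot be reached before $Q$ is selected, and Proposition 7 gives

$$N(\epsilon)\ge C^{-1}3^{n(h-a)}(3^h/h)^{n/q}.$$

By (11) and (12), each set $E_r$ lies in the union of two balls of the maximum norm, with radii $Ld_r/\eta$ and $d_r$. Hence

$$W\le2\big(2\sqrt n\,L/\eta+2\big)^n\le C'\,3^{n(h-a)},$$

with $C'$ depending only on $n$ and $\eta$. The result follows. □

The matching characteristics add to the value a penalty for each level of refinement. Put

$$\omega_r=\Big(\frac{3^r}{r+1}\Big)^{1/q},\qquad \Delta_j(r)=\frac{3q}{(r+1)\,\omega_r^{\,j}}\quad(j=0,\dots,q).$$

Indexing the $q$ characteristics from 0, define

$$\Phi_j(v,d)=v+\sum_{0\le r<h(d)}\Delta_j(r),\qquad j=0,\dots,q-1. \tag{13}$$

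They satisfy Property 1.

**Proposition 9** *For every $L$-Lipschitz function $f:\mathcal D\to[0,1]$ with $L\ge1$, and every $\epsilon\le L/2$, the cyclic version of AA with the characteristics (13) satisfies*

$$N(\epsilon)\le C\,W\Big(\frac\kappa{\log\kappa}\Big)^{n/q},\qquad C=C(n,q).$$

*Proof* Below, $C$ denotes constants depending only on $n$ and $q$. Let $B^*$ be a box of level $h<H$ containing a global minimum point, and put $\lambda=\min\{1,Ld_h\}$. Then $v_{B^*}-f^*\le\lambda$ and $\lambda\ge3^{-h}$. A box $B$ of level $r$ with $\Phi_j(B)\le\Phi_j(B^*)$ satisfies

$$v_B-f^*\le\lambda+\sum_{i=r}^{h-1}\Delta_j(i)\qquad\text{if }r\le h, \tag{14}$$

$$0\le v_B-f^*\le\lambda-\sum_{i=h}^{r-1}\Delta_j(i)\qquad\text{if }r>h. \tag{15}$$

We show that, for a suitable $j$, there are at most $CW\omega_h^n$ such boxes.

*Case 1: $\lambda\le\Delta_0(h)$.* Take the largest $j\le q-1$ with $\Delta_j(h)\ge\lambda$. Since $\Delta_q(h)=3q\,3^{-h}\le3q\lambda$, we have

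$$\Delta_j(h)=\omega_h\Delta_{j+1}(h)\le3q\,\omega_h\lambda.$$

By (15), $r\le h+1$, and by Proposition 3(i) level $h+1$ contributes at most $12^nW$ boxes. For $i\le h$,

$$\frac{\Delta_j(i)}{\Delta_j(h)}=\Big(\frac{h+1}{i+1}\Big)^{1-j/q}3^{(h-i)j/q}\le(h-i+1)\,3^{(h-i)(1-1/q)}.$$

For $r=h-t$ we have $\lambda\le3^{-t}Ld_r$, so (14) gives

$$v_B-f^*\le3q\,\omega_h(t+1)^2\,3^{-t/q}Ld_r.$$

By Proposition 3(ii), the levels $r\le h$ contribute at most

$$CW\sum_{t=0}^h\Big(1+\omega_h^n(t+1)^{2n}3^{-nt/q}\Big)\le CW\omega_h^n$$

boxes.

*Case 2: $\lambda>\Delta_0(h)=3q/(h+1)$.* Take $j=0$. For $r\le h$,

$$v_B-f^*\le1\le(h+1)\lambda\le(h+1)Ld_r.$$

By Proposition 3(ii), these levels contribute at most $CW(h+1)^{n+1}$ boxes.

For $r>h$, inequality (15) gives $v_B\le f^*+Ld_h$ and $3q(r-h)/r\le1$. The latter implies $r-h\le h/(2q)$. By Proposition 3(i), these levels contribute at most $CW3^{nh/(2q)}$ boxes. Both contributions are at most $CW\omega_h^n$.

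Finally, $\omega_{h+1}/\omega_h\ge(3/2)^{1/q}$, so Proposition 4 gives $N(\epsilon)\le CW\omega_H^n$. Since $\kappa\le3^H<3\sqrt n\,\kappa$, we have $\omega_H^q\le C\kappa/\log\kappa$. □

## 4 Consequences for Algorithm PBE and conclusions

Table 1 collects the results. For large $q$ we have $\beta_q\sim(\ln q)/q$. Knowing the range therefore improves the exponent by a factor of about $\ln q$, while knowing $f^*$ removes the polynomial loss altogether.

**Table 1** Best exponent $\beta$ in a guarantee $N(\epsilon)\le W\kappa^{n\beta+o(1)}$ for AA with $q$ fixed characteristics

| Information | $q=1$ | $q=2$ | $q=3$ | $q=4$ | General $q$ |
|---|---|---|---|---|---|
| None | 1 | 0.618… | 0.465… | 0.380… | $\beta_q$ |
| $0\le f\le1$ and $L\ge1$ | 1 | 1/2 | 1/3 | 1/4 | $1/q$ |
| $f^*$ known | 0 | 0 | 0 | 0 | 0 |

The pair (2) has exponent 1 for every $\tilde L$, even when the range is known. To see this, take the functions (12) from case (i) of Proposition 8 with $c=1/3$. Let $h\to\infty$ with $h-a$ fixed so that $3^{h-a}\ge\tilde L\sqrt n$. Then $L$ and $W$ remain bounded, and

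$$\Phi_1(Q)=c+3^{-a}-\tilde Ld_h\ge c.$$

The member containing the centre of $\mathcal D$ has value $c$, so its characteristic $\Phi_1$ is less than $c$. Hence $Q$ can be selected only as a largest box. This gives $N(\epsilon)\ge3^{nh}=(\kappa/32)^n$, whatever the switching test.

The two-ranking scheme can therefore be improved, and the results above say exactly how far. With no information on $f$, the pair (7) lowers the exponent to $(\sqrt5-1)/2$. With a known range, the pair (13) lowers it to $1/2$. Up to an additive constant, its second characteristic replaces the term $\tilde Ld$ by a term of order $\sqrt{d/\log(1/d)}$ as $d\to0$. No other fixed pair and no better switching test can lower these exponents. In the second setting, no stable updating of the characteristics can do so either.

Within the class studied here, an estimate of $f^*$ that only controls the switching cannot substitute for $f^*$. To obtain a polylogarithmic factor without knowing $f^*$ or $L$, an algorithm must leave this class, for example by using an unbounded number of rankings as in [2,11]. We have not treated characteristics that depend on the position of a box or on several function values, such as locally tuned ones. Whether similar bounds hold for them remains open.
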